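# The price of not knowing the separating set in Causal Bandits with covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Causal Bandit, a separating set makes the reward conditionally independent of the intervention, so that interventions can share data. De Kroon, Belgrave and Mooij proposed to learn such sets without knowing the graph or the interventional distributions, but gave no regret bound. Later work showed that an agent cannot fully exploit a doubtful separating set and also remain minimax optimal. We show that this obstacle is governed by the number $K$ of actions available in one round, however many mean rewards there are to learn.

We consider discrete variables, bounded rewards, and a covariate with $C$ values that is seen before acting and does not react to the agent. Let $N=CK$ and let the horizon be $T\ge N$. All rates are up to logarithmic factors. Without structure, the minimax regret is $\sqrt{NT}$. Given a separating set with at most $N$ values, it is $\sqrt{\kappa T}+N$, where $\kappa\in[1,N]$ bounds a sum of conditional variances. For one candidate set of unknown validity we determine the full trade-off between these rates. Both are attained at once when $C\ge K$. When no candidate is given, one algorithm has regret $\min\{\sqrt{NT},\sqrt{K\kappa T}+N\}$ simultaneously for all separating subsets of the variables with at most $T$ values, and regret $\sqrt{NT}$ if there are none. The factor $\sqrt K$ cannot be removed. We do not assume faithfulness, positivity or absence of confounding.

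## 1 Introduction

In the Causal Bandit problem (Lattimore et al., 2016), an agent repeatedly intervenes on a system and observes a reward together with other variables. If a set $S$ of these variables separates the intervention from the reward, then all interventions help to estimate the mean reward given $S$. The first algorithms to use this were told both $S$ and its distribution under every intervention.

De Kroon et al. (2020) asked whether an agent that is told neither can still gain. They introduced an information sharing estimator. For a true separating set and non-adaptive data, they proved that it is unbiased and has no more variance than the sample mean. They then searched for separating sets with independence tests, and saw large gains in simulations.

Later theory was discouraging. Consider $K$ arms and one candidate set. Let $R_1$ be an algorithm's worst-case regret when the candidate is separating, and $R_2$ its worst-case regret overall. Then $R_1R_2$ is at least of order $KT$, unless $R_2$ is linear in $T$ (Bilodeau et al., 2022; Liu et al., 2024). An algorithm that keeps the classical guarantee $R_2\approx\sqrt{KT}$ therefore gains nothing in $R_1$.

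In that argument, $K$ is both the number of choices in a round and the number of unknown mean rewards. These numbers differ as soon as the intervention may depend on a covariate. With two treatments and $C$ patient types there are two choices but $N=2C$ means. We show that the benefit of a separating set can grow with $N$, while the price of not knowing it depends on $K$.

Our results hold for discrete variables, rewards in $[0,1]$, a covariate sequence fixed in advance, and $T\ge N$. No distribution is known to the agent. Each separating set has a cost $\kappa_S$, defined in Section 2.1. Omitting logarithmic factors, we prove the following.

- **Any algorithm can be made safe.** For $R\ge\sqrt{NT}$, a wrapper limits the worst-case regret of an arbitrary algorithm to $R$. In each environment, it loses at most a constant factor and an additive $1+KT/R$ (Theorem 4.1).
- **The trade-off for one candidate.** For a candidate with at most $N$ values and a cost bound $\kappa\in[1,N]$, the attainable pairs are exactly those with
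$$R_1\ge\sqrt{\kappa T}+N,\qquad R_2\ge\sqrt{NT},\qquad R_1R_2\ge KT$$
(Theorems 4.2 and 5.1). When $C\ge K$ the third condition follows from the other two, so adaptation is free.
- **No candidate is needed.** One algorithm has regret $\sqrt{NT}$ in every environment. It also has regret $\sqrt{K(1+\kappa_S)T}+N$ for every separating subset $S$ of the variables with at most $T$ values (Corollary 4.4). For bounded $K$, this matches the rate of an agent that is told $S$.
- **The factor $\sqrt K$ is necessary.** It is unavoidable for sets of constant cost. An algorithm that is optimal for those sets must also pay it for costs up to $(C/K)^{2/3}$ (Theorem 5.2).

## 2 Preliminaries

We write $L=\log(eT)$ and $[K]=\{1,\dots,K\}$. The notation $x\lesssim y$ means $x\le cy$ for an absolute constant $c$.

### 2.1 Causal model and separating sets

A covariate $W\in[C]$ is observed, and an action $A\in[K]$, $K\ge2$, is set by intervention. Then finite-valued variables $X=(X_1,\dots,X_n)$ and a reward $Y\in[0,1]$ are observed. We write $I=(W,A)$ and call its $N=CK$ values *cells*.

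An *environment* $P$ gives the law of $(X,Y)$ in each cell $z$. We put $\mu(z)=\mathbb E[Y\mid I=z]$. There is no restriction on $P$, so it may come from a structural causal model with confounders or cycles.

**Definition 1.** A finite-valued function $S$ of $(I,X)$, such as a subset of the variables, is *separating* if the law of $Y$ given $(I,S)$ depends only on $S$. With $m(s)=\mathbb E[Y\mid S=s]$, its *cost* is
$$\kappa_S=\sum_z\mathbb V[m(S)\mid I=z]+\sum_s\mathbb V[Y\mid S=s].$$

Sums over $s$ always range over the values that have positive probability in some cell. Since $S$ may contain components of $I$, the definition covers the partial separating sets of de Kroon et al. (2020). The two sums correspond to the two sources of error in their variance decomposition.

Suppose that $S$ has $d$ values. If $S$ equals a function of $I$ except with probability $\varepsilon$ in each cell, then $\kappa_S\le d/4+\varepsilon N$. If $m$ ranges over an interval of length $\varepsilon$, then $\kappa_S\le(d+\varepsilon^2N)/4$.

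Several separating sets can also be used together.

**Definition 2.** Let $S_1,\dots,S_h$ be finite-valued functions of $(I,X)$, and put $S_0=I$ and $S_{h+1}=Y$. They form a *separating chain* of length $h$ if, for $1\le l\le h$, the law of $S_{l+1}$ given $(S_0,\dots,S_l)$ depends only on $S_l$. Put $m_{h+1}(y)=y$ and
$$m_l(s)=\mathbb E[m_{l+1}(S_{l+1})\mid S_l=s],\qquad v_l(s)=\mathbb V[m_{l+1}(S_{l+1})\mid S_l=s].$$
The cost of the chain is $\kappa=\sum_{l=0}^h\sum_sv_l(s)$.

We have $m_0=\mu$, and $h=1$ gives Definition 1.

A chain can be much cheaper than any of its members. Let $S_1$ be a function of $I$ with $\sqrt N$ values. Let $S_2=\pm1$ have probabilities in $[\frac14,\frac34]$ given $S_1$, and let $Y$ be Bernoulli with mean $\frac12+S_2N^{-1/4}$. For large $N$, each set alone has cost of order $\sqrt N$, while the chain has cost at most $3/2$.

### 2.2 Causal Bandit problem with covariates

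A sequence $w_1,\dots,w_T$ is fixed in advance, with $T\ge N$. In round $t$ the agent sees $w_t$, chooses $A_t$, and observes a fresh draw of $(X,Y)$ from the cell $I_t=(w_t,A_t)$. It knows only $T$ and the domains of the variables. The regret of an algorithm $\mathcal A$ in the environment $P$ is
$$\mathcal R(\mathcal A,P)=\max_{w_1,\dots,w_T}\ \mathbb E\sum_{t=1}^T\Big(\max_a\mu(w_t,a)-\mu(I_t)\Big).$$

By conditioning, upper bounds on $\mathcal R$ also hold for i.i.d. covariates. That case is the Causal Bandit whose arms are the $K^C$ soft interventions $A=\zeta(W)$. The case $C=1$ is the usual problem with $K$ arms.

### 2.3 Related Work

Lu et al. (2020) obtain regret of order $\sqrt{dT}$ from a known separating set with $d$ values and known interventional distributions. Abouei et al. (2026) study best arm identification with a known separating set and unknown distributions. Shahverdikondori et al. (2026) treat an unknown graph under causal sufficiency and hard interventions.

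The closest results are those of Bilodeau et al. (2022) and Liu et al. (2024). For $C=1$, one candidate and known distributions, the latter find the frontier $R_1R_2\approx KT$. This parallels a result of Lattimore (2015) for a favored arm. They also show that, without knowledge of the distributions, a separating set does not improve the worst-case rate. This agrees with our bounds, because $\kappa_S$ can be of order $N$ even for binary $S$.

Their upper bound uses a general method for combining algorithms (Cutkosky et al., 2021). With covariates, the guarantees of such methods give the product $NT$. Theorem 4.1 improves this by the factor $C$.

Our problem is also a form of model selection. Foster et al. (2019) showed that a wrong linear model can be detected faster than the right one can be learned, and obtained regret of order $T^{2/3}$ under an eigenvalue condition. We use the same principle. Here, however, $S$ is seen only after acting and its law is unknown, so a separating set does not supply a known low-dimensional model for $\mu$. Marinov and Zimmert (2021) show that model selection fails for general policy classes. They also show that it fails with finitely many covariate values if these may react to the agent.

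Several of our tools are borrowed:

- Random checks at several scales go back to Levin (1987), and were used for change detection in bandits by Auer et al. (2019).
- Elimination is due to Even-Dar et al. (2006).
- Algorithm 2 combines optimistic Q-learning (Jin et al., 2018) with empirical variances (Audibert et al., 2009; Zanette and Brunskill, 2019).
- The sampling rule in Algorithm 3 is from Abe and Long (1999) and Foster and Rakhlin (2020).
- The random signs in Theorem 5.2 follow lower bounds for testing, such as that of Paninski (2008).

## 3 Separating sets reveal prediction errors early

### 3.1 A sequential information sharing estimator

Fix a candidate chain, which need not be separating, and a stream of at most $T$ observations. Write $S_{l,i}$ for the value of $S_l$ in observation $i$, and $z_i=S_{0,i}$. Let $H_l$ be the operator that takes running means within the strata of $S_l$:
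$$(H_ly)_i=\text{the average of }y_j\text{ over }j\le i\text{ with }S_{l,j}=S_{l,i}.$$
We replace the vector of rewards by $\tilde Y=H_1\cdots H_hY$ and estimate $\mu(z)$ by
$$g_i(z)=\text{the average of }\tilde Y_j\text{ over }j<i\text{ with }z_j=z.\tag{1}$$

For $h=1$ this is the estimator of de Kroon et al. (2020), except that each stratum mean is frozen at the time it is used. Let $g-\mu$ be the vector of errors $g_i(z_i)-\mu(z_i)$, indexed by the observations whose cell has occurred before.

**Theorem 3.1.** *Suppose that the chain is separating, with length $h$ and cost $\kappa$.*

*(a) If the cells and the length of the stream are chosen adaptively, using earlier observations and independent randomness, then $\mathbb E\|g-\mu\|^2\le3\cdot4^h\kappa L$.*

*(b) If the cells are fixed in advance, then for every fixed vector $r$ and every $x>0$,*
$$\mathbb P\big[\langle r,g-\mu\rangle<-x\|r\|\big]\le\exp\Big(-\frac{3x^2}{8\cdot4^h}\Big).$$

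All proofs are in the appendix.

### 3.2 Testing predictions instead of independence

Part (b) does not involve $\kappa$ or the number of values of any variable. We explain informally why this matters.

Suppose that the agent acts on predictions $f$ with error $r=\mu-f$. Put $u=g-f$, where $g$ is computed from separate data. Correlating $u$ with the residuals $Y-f$ gives a signal $\langle u,r\rangle$ against noise of size $\|u\|$.

If the candidate is separating, part (b) makes the signal about $\|r\|^2$, and part (a) makes the noise about $\sqrt{\|r\|^2+\kappa}$. The error is therefore visible once $\|r\|^2$ exceeds $\sqrt\kappa$. This is far below the bound $\kappa$ on the squared error of $g$ itself.

If the candidate is not separating, the signal is still at most $\|u\|\|r\|$, so it cannot cause a false alarm. The agent thus never has to decide which sets are separating, and no faithfulness assumption is needed.

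## 4 Causal Bandit algorithms with regret guarantees

### 4.1 Auditing an arbitrary algorithm

Our first algorithm follows a given algorithm $\mathcal A$ and checks a random sample of its decisions. Checking one decision to precision $\varepsilon$ costs regret of order $K/\varepsilon$. We do this with probability $\varepsilon/R$, so the total expected cost is about $KT/R$, whatever $C$ is.

Let $J$ be the smallest positive integer with $2^{-J}\le\sqrt{NL/T}$. Each covariate value has its own *elimination routine*, which advances only on request. In stage $i\le J$, the routine plays every surviving action $n_i=\lceil32\cdot4^iL\rceil$ times. It then removes the actions whose average in this stage is more than $2^{-i}$ below the best average.

**Algorithm 1: Audit$(\mathcal A,R)$.** Call round $t$ an odd or even *visit* according to how often $w_t$ has occurred, including in round $t$.

1. On an odd visit, pass $w_t$ to $\mathcal A$, play its action $b_t$, and return the outcome to it. Independently for each $i\le J$, open a *ticket* $(t,i)$ with probability $2^{-i}/R$.
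2. Even visits are hidden from $\mathcal A$. If there is a ticket $(t',i)$ with $w_{t'}=w_t$, and the routine of $w_t$ has not finished stage $i$, play the routine's next action. Otherwise repeat the action of the preceding visit to $w_t$.
3. As soon as there is a ticket $(t,i)$ such that the routine of $w_t$ has removed $b_t$ in a stage $i'\le i$, *switch*. From then on, run a fresh copy of UCB1 for each covariate value.

**Theorem 4.1.** *For every algorithm $\mathcal A$, every $R\ge\sqrt{NTL}$ and every environment $P$,*
$$\mathcal R(\mathrm{Audit}(\mathcal A,R),P)\lesssim\min\Big\{R,\ \ \mathcal R(\mathcal A,P)+\frac{KTL^2}{R}+1\Big\}.$$

For example, $\mathcal A$ may be the Causal Thompson Sampling of de Kroon et al. (2020), adapted to covariates and combined with any discovery method. The theorem also preserves gains from sets that are only approximately separating, which those authors observed on protein signaling data.

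### 4.2 One candidate set

Put $\beta=4L$. For a list $y$ of $q\ge1$ numbers in $[0,1]$, let $\bar y$ be its mean and let $\mathrm{sd}(y)^2=\frac1q\sum_i(y_i-\bar y)^2$. Define
$$\mathrm{ucb}(y)=\min\Big\{1,\ \bar y+\mathrm{sd}(y)\sqrt{2\beta/q}+4\beta/q\Big\}.$$
The empty list gets the value $1$.

**Algorithm 2: Optimistic information sharing through $S$.** In round $t$:

1. For each value $s$, let $U_t(s)$ be the ucb of the earlier rewards observed together with $S=s$.
2. For each cell $z$, let $V_t(z)$ be the ucb of the numbers $U_i(S_i)$, over earlier rounds $i$ with $I_i=z$. Here $S_i$ is the value of $S$ in round $i$.
3. Play an action that maximizes $V_t(w_t,a)$.

**Theorem 4.2.** *Let $S$ have at most $N$ values and let $R\ge\sqrt{NTL}$. Then Audit(Algorithm 2, $R$) has regret $\lesssim R$ in every environment. If $S$ is separating, its regret is also*
$$\lesssim\ L^{3/2}\sqrt{\kappa_ST}+NL^3+\frac{KTL^2}{R}.$$

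For $R=\sqrt{NTL}$, the last term equals $L^{3/2}\sqrt{KT/C}$. The cost of remaining minimax optimal therefore falls as the number of covariate values grows.

### 4.3 All candidate sets at once

Now take a list of $M$ candidate chains, each of length at most $h$. The next algorithm averages their predictions. It explores according to a guess $k$ of its own squared prediction error, and raises the guess when the test of Section 3.2 refutes it.

**Algorithm 3: Information sharing without a chosen set.** Run phases with $k=k_0,4k_0,16k_0,\dots$, where $k_0=8\cdot4^h(L+\log M)$. A phase starts with $\gamma=\sqrt{KT/k}$, an empty *learning stream*, an empty *testing stream*, and $\ell_j=Z_j=Q_j=0$ for each candidate $j$. Let $g_j^{\rm learn}$ and $g_j^{\rm test}$ be the current estimates (1) from the two streams. In round $t$:

1. If some cell $(w_t,a)$ is missing from one of the streams, take the first such pair of action and stream. Play that action, append the observation to that stream, and go to the next round. All other rounds are called *regular*.
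2. Put $f_t(a)=\sum_j\pi_j\,g_j^{\rm learn}(w_t,a)$, where $\pi_j\propto e^{-\ell_j/2}$. Draw $A_t$ from
$$p_t(a)=\frac1{\nu+\gamma\,(\max_bf_t(b)-f_t(a))},$$
where $\nu\in[1,K]$ makes the probabilities sum to one. Toss a fair coin and play $A_t$.
3. On heads, add $(g_j^{\rm learn}(I_t)-Y_t)^2$ to each $\ell_j$. Then append the observation to the learning stream.
4. On tails, put $u_j=g_j^{\rm test}(I_t)-f_t(A_t)$ for each $j$. Add $u_j\,(Y_t-f_t(A_t))$ to $Z_j$ and $u_j^2$ to $Q_j$. Then append the observation to the testing stream.
5. If $Z_j\ge2\sqrt{k(1+Q_j)}$ for some $j$, raise an *alarm* and end the phase.

**Theorem 4.3.** *If the list contains a separating chain of cost $\kappa$, then Algorithm 3 has regret*
$$\lesssim\Big(2^h\sqrt{KT\big((1+\kappa)L+\log M\big)}+N\Big)\log(2+\kappa).$$

The algorithm knows neither that chain nor $\kappa$, and the other candidates may be arbitrarily wrong. Taking the subsets of the variables as candidates gives a guarantee without any prior causal knowledge.

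**Corollary 4.4.** *There is an algorithm, depending only on $T$ and the domains of the variables, with regret $\lesssim\sqrt{NTL}$ in every environment. For every separating set $S\subseteq\{X_1,\dots,X_n\}$ whose domain has at most $T$ elements, its regret is also*
$$\lesssim\ L^{3/2}\sqrt{KT\big(\kappa_S+\log(n+1)\big)}+NL.$$

## 5 Lower bounds

The bounds in this section hold already when the covariate cycles through its $C$ values. The first shows that Theorem 4.2 gives the whole frontier for one candidate, up to logarithmic factors.

**Theorem 5.1.** *Let $S$ be an observed variable with domain $[N]$, and let $1\le\kappa\le N$. For any algorithm, let $R_1$ be its worst regret over the environments in which $S$ is separating with $\kappa_S\le\kappa$. Let $R_2$ be its worst regret over all environments. Then*
$$R_1\gtrsim\sqrt{\kappa T}+N,\qquad R_2\gtrsim\sqrt{NT},\qquad R_1R_2\gtrsim KT.$$

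For the second bound, consider $n=N$ observed variables with domains of size $d+2$, where $d\ge2$. Let $\mathcal P(\kappa)$ be the class of environments in which some single variable is separating with cost at most $\kappa$.

**Theorem 5.2.** *For any algorithm, let $B$ be its worst regret over $\mathcal P(1)$.*

*(a) We have $B\gtrsim\sqrt{KT}$.*

*(b) If $d$ and $C$ are powers of two and $C\ge Kd^{3/2}$, then its worst regret over $\mathcal P(d)$ is $\gtrsim KT\sqrt d/B$.*

To interpret this, let $T\ge N^2$ and ignore logarithms. On $\mathcal P(1)$, an agent that is told the separating variable has regret $\sqrt T$, and the algorithm of Corollary 4.4 has regret $\sqrt{KT}$. By (a), the latter is optimal without that information. Under the conditions of (b), every algorithm that is optimal on $\mathcal P(1)$ has regret at least $\sqrt{KdT}$ on $\mathcal P(d)$. This again matches Corollary 4.4.

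## 6 Conclusion

We have studied discrete Causal Bandits with a covariate that does not react to the agent. Up to logarithmic factors, doubt about a given separating set costs nothing once $C\ge K$, and having no candidate at all costs a factor $\sqrt K$. With few actions and many covariate values, the gain that de Kroon et al. (2020) sought is therefore available without prior causal knowledge and without losing the classical guarantee.

For $C=1$ the known obstacle remains. The running time of Algorithm 3 is linear in the number of candidates, which is quasi-polynomial in Corollary 4.4. We have not treated continuous separating sets. We have also not determined whether the factor $\sqrt K$ is needed for costs above $(C/K)^{2/3}$.

# Appendix

## A Proof of theorems

Besides the inequalities of Hoeffding and Pinsker, we use five published results.

**(F1)** (Audibert et al., 2009, Theorem 1.) Let $x=(x_1,\dots,x_q)$ be i.i.d. in $[0,1]$ with mean $m$. With probability at least $1-3e^{-\beta}$,
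$$|\bar x-m|\le\mathrm{sd}(x)\sqrt{2\beta/q}+3\beta/q.$$

**(F2)** (Abbasi-Yadkori et al., 2011, Theorem 1.) Let $u_i$ be predictable. Given the past, let $e_i$ have mean zero and lie in an interval of length one. With probability at least $1-\delta$, for all $q$ and with $Q=\sum_{i\le q}u_i^2$,
$$\Big(\sum_{i\le q}u_ie_i\Big)^2\le\tfrac14(1+Q)\log\frac{1+Q}{\delta^2}.$$

**(F3)** (Cesa-Bianchi and Lugosi, 2006, Section 3.3.) Let predictions and outcomes lie in $[0,1]$. Average $M$ experts with weights proportional to $e^{-\ell_j/2}$, where $\ell_j$ is the past squared loss. At all times, the cumulative squared loss of this average exceeds that of any expert by at most $2\log M$.

**(F4)** (Auer et al., 2002a, consequence of Theorem 1.) Over $q\le T$ rounds of a $K$-armed bandit with rewards in $[0,1]$, UCB1 has regret $\lesssim\sqrt{KqL}+K$.

**(F5)** (Auer et al., 2002b, proof of Theorem 5.1.) For $q\ge K\ge2$ there is an $\varepsilon$ with the following property. If one uniformly random Bernoulli arm has mean $\frac12+\varepsilon$ and the other $K-1$ have mean $\frac12$, then every algorithm has average regret $\gtrsim\sqrt{Kq}$ over $q$ rounds.

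### A.1 Proof of Theorem 3.1

We first recall the classical proof of Hardy's inequality. Let $a_i$ be the running means of $y_1,y_2,\dots$, so that $y_i=ia_i-(i-1)a_{i-1}$. Then
$$2y_ia_i-a_i^2=(2i-1)a_i^2-2(i-1)a_ia_{i-1}\ge ia_i^2-(i-1)a_{i-1}^2.$$
The right side telescopes to a nonnegative number. Summing within each stratum gives
$$\|H_ly\|^2\le2\langle y,H_ly\rangle,\qquad\text{and hence}\qquad\|H_l\|\le2.\tag{2}$$

Let $\mathbf m_l$ be the vector with entries $m_l(S_{l,i})$, and put $\xi_l=\mathbf m_{l+1}-\mathbf m_l$. The vector $\mathbf m_l$ is constant on the strata of $S_l$, so $H_l\mathbf m_{l+1}=\mathbf m_l+H_l\xi_l$. We apply this for $l=h,\dots,0$, starting from $\mathbf m_{h+1}=Y$, and obtain
$$g-\mu=\sum_{l=0}^h\Pi H_0\cdots H_l\,\xi_l.\tag{3}$$
Here $\Pi$ selects, for each repeated visit to a cell, the coordinate of the preceding visit to that cell. It depends only on the cells, and $\|\Pi\|\le1$.

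*(a)* Condition on the past and on $S_{0,i},\dots,S_{l,i}$. By Definition 2, $\xi_{l,i}$ then has mean zero and variance $v_l(S_{l,i})$. Let $q_i$ be the number of $j\le i$ with $S_{l,j}=S_{l,i}$. In $\langle\xi_l,H_l\xi_l\rangle$ the cross terms have mean zero, so (2) gives
$$\mathbb E\|H_l\xi_l\|^2\le2\,\mathbb E\sum_i\frac{v_l(S_{l,i})}{q_i}\le2L\sum_sv_l(s).$$
The last step uses $\sum_{q\le T}1/q\le L$. By (2), (3) and Cauchy–Schwarz,
$$\|g-\mu\|^2\le\Big(\sum_l2^l\|H_l\xi_l\|\Big)^2\le\tfrac43\,4^h\sum_l\|H_l\xi_l\|^2.$$
Taking expectations proves (a).

*(b)* By (3), we have $\langle r,g-\mu\rangle=\sum_l\langle c_l,\xi_l\rangle$, where $c_l=(\Pi H_0\cdots H_l)^\top r$ has norm at most $2^{l+1}\|r\|$.

Condition on $S_0,\dots,S_l$ in all observations. This fixes $c_l$ and all terms with index below $l$. Since the cells are fixed, the observations are independent. The entries of $\xi_l$ are therefore conditionally independent and centered, and each lies in an interval of length one. Applying Hoeffding's lemma for $l=h,\dots,0$ in turn gives, for all real $\lambda$,
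$$\mathbb E\,e^{\lambda\langle r,g-\mu\rangle}\le\exp\Big(\frac{\lambda^2\|r\|^2}8\sum_{l=0}^h4^{l+1}\Big)\le\exp\Big(\tfrac23\,4^h\lambda^2\|r\|^2\Big).$$
Chernoff's bound proves (b). ∎

### A.2 Proof of Theorem 4.1

We draw three independent objects in advance:

- the run of $\mathcal A$ on all odd visits, as if there were no switch;
- all tickets;
- $n_i$ rewards for each cell and each stage $i$, for use by the routines.

The odd visits form a fixed covariate sequence. Hence the gaps $\Delta_t=\max_a\mu(w_t,a)-\mu(w_t,b_t)$ satisfy $\mathbb E\sum_t\Delta_t\le\mathcal R(\mathcal A,P)$. In this proof, sums over $t$ range over odd visits.

Let $G$ be the event that, for all cells and stages $i$, the stage average is within $2^{-i}/4$ of its mean. Since $J\le L\le T$, Hoeffding's inequality gives $\mathbb P[G^c]\le2NJe^{-4L}\le1/T$. So $G^c$ contributes at most $1$ to the regret. On $G$:

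- an optimal action is never removed;
- an action removed in stage $i$ has gap greater than $2^{-i}/2$;
- an action that survives stage $i$ has gap at most $\frac32\,2^{-i}$.

Completing stage $i$ takes a routine at most $\rho_i=K\sum_{i'\le i}n_{i'}\lesssim KL4^i$ plays in total. On $G$, these plays have total regret $\lesssim KL2^i$.

Let $\tau$ be the round at the end of which the switch occurs, with $\tau=T$ if there is none. Each $b_t$ is repeated at most once. The regret is therefore at most the sum of three terms: $2\sum_{t\le\tau}\Delta_t$, the regret of the routines, and the regret after the switch. Given that a switch occurs, (F4) and Cauchy–Schwarz bound the expectation of the last term by a constant times $\sqrt{NTL}\le R$.

*Comparison with $\mathcal A$.* We charge each ticket $(t,i)$ the full cost of completing stage $i$. The expected regret of the routines on $G$ is then
$$\lesssim\sum_t\sum_{i\le J}\frac{2^{-i}}R\,KL2^i\le\frac{KTL^2}R.$$
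On $G$, a switch requires a ticket $(t,i)$ with $2^{-i}<2\Delta_t$. The expected number of such tickets is at most $4\,\mathbb E\sum_t\Delta_t/R$. The expected regret after the switch is thus $\lesssim\mathcal R(\mathcal A,P)+1$. Adding the three terms gives the second bound in the minimum.

*Worst-case bound.* If $T<4NL$, then $T\le2R$ and there is nothing to prove. Otherwise $2^J\le2\sqrt{T/(NL)}$. On $G$, all routines together then have regret $\lesssim CKL2^J\lesssim R$. It remains to bound $\sum_{t\le\tau}\Delta_t$ on $G$.

Condition on the run of $\mathcal A$. The visits with $\Delta_t<2^{1-J}$ contribute at most $2^{1-J}T\le2R$. For any other odd visit, define $i(t)\in[J]$ by
$$2^{1-i(t)}\le\Delta_t<2^{2-i(t)}.$$
Let $\sigma(t)$ be the round of the $\rho_{i(t)}$-th even visit to $w_t$ after round $t$, or $\infty$ if there is none. These quantities are now nonrandom. On $G$, the action $b_t$ does not survive stage $i(t)$. So if the ticket $(t,i(t))$ is drawn, then $\tau\le\sigma(t)$. We split the visits $t\le\tau$ into two groups.

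First take those with $\sigma(t)<\tau$. On $G$, none of their tickets $(t,i(t))$ was drawn. If all visits are ordered by $\sigma(t)$, they form an initial segment. The tickets $(t,i(t))$ are independent, with probabilities $\theta_t=2^{-i(t)}/R\ge\Delta_t/(4R)$. Using this order, the expected contribution of the group is at most
$$4R\sum_t\theta_t\prod_{t'\text{ before }t}(1-\theta_{t'})\le4R.$$

Next take those with $t\le\tau\le\sigma(t)$. Odd and even visits alternate, so for each covariate value and each $i$ there are at most $\rho_i+1$ such visits with $i(t)=i$. They contribute at most
$$C\sum_{i\le J}(\rho_i+1)2^{2-i}\lesssim NL2^J\lesssim R.\qquad∎$$

### A.3 Proof of Theorem 4.2

By Theorem 4.1, it suffices to show that Algorithm 2 has regret $\lesssim L^{3/2}\sqrt{\kappa_ST}+NL^3$ when $S$ is separating.

In that case the observations can be generated from independent i.i.d. sequences. Each cell $z$ has a sequence of values of $S$, and each value $s$ has a sequence of rewards. Applying $m$ to the former, we get at most $2N$ i.i.d. sequences in $[0,1]$. Their means are $\mu(z)$ and $m(s)$, and their variances add up to $\kappa_S$.

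Let $x$ be the prefix of length $q$ of one such sequence, with mean $\eta$ and variance $v$. Since $\mathbb E\,e^{(x_i-\eta)^2}\le1+(e-1)v\le e^{2v}$, Markov's inequality gives
$$\mathrm{sd}(x)^2\le\frac1q\sum_i(x_i-\eta)^2\le2v+\frac\beta q$$
except with probability $e^{-\beta}$. This bound and (F1) hold for all sequences and all $q\le T$, except with probability $8NTe^{-4L}\le1/T$. We work on that event.

Suppose that $y=x+e$ with $0\le e_i\le1$. Then $|\mathrm{sd}(y)-\mathrm{sd}(x)|\le\mathrm{sd}(e)\le\sqrt{\bar e}$. Also $\sqrt{2\beta\bar e/q}\le\bar e+\beta/(2q)$. Substituting into the definition of ucb and using (F1) gives, for an absolute constant $c$,
$$0\le\mathrm{ucb}(y)-\eta\le2\bar e+2\,\mathrm{sd}(x)\sqrt{\frac{2\beta}q}+\frac{8\beta}q\le2\bar e+c\Big(\sqrt{\frac{vL}q}+\frac Lq\Big).\tag{4}$$

We first apply (4) to the reward sequences, with $e=0$. It shows that $e_t:=U_t(S_t)-m(S_t)$ lies in $[0,1]$. We sum over the visits to each $s$, count $1$ for the first visit, and use Cauchy–Schwarz. This gives
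$$\sum_te_t\lesssim\sqrt{\kappa_STL}+NL^2.$$

We next apply (4) to the cell sequences, with these $e_t$. It shows that $V_t(z)\ge\mu(z)$ for all $z$, so the regret in round $t$ is at most $V_t(I_t)-\mu(I_t)$. Each $e_t$ has total weight at most $\sum_{q\le T}1/q\le L$ in the later averages $\bar e$. The total regret is therefore
$$\lesssim L\sum_te_t+\sqrt{\kappa_STL}+NL^2\lesssim L^{3/2}\sqrt{\kappa_ST}+NL^3.\qquad∎$$

### A.4 Proof of Theorem 4.3 and Corollary 4.4

Let $j^*$ be a separating candidate of cost $\kappa$, and put
$$\Lambda=3\cdot4^h\kappa L+2\log M.$$
Fix a phase with parameter $k$, and condition on the history before it. For the analysis we continue the phase until round $T$, ignoring alarms. Let $\tau$ be its actual last round. On regular rounds, put $r_t=\mu(I_t)-f_t(A_t)$.

Let $E^{\rm learn}$ and $E^{\rm test}$ be the sums of $r_t^2$ over the regular rounds $t\le\tau$ assigned to the respective stream. The coin in round $t$ is independent of $r_t$ and of the event $\{t\le\tau\}$ jointly. The two sums therefore have the same expectation, which we call $\epsilon$.

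**Step 1: regret in terms of $\epsilon$.** In a regular round, drop the index $t$. Write $r(a)=\mu(w,a)-f(a)$ and $\delta(a)=\max_bf(b)-f(a)$, and let $a^*$ be optimal. The conditional expected regret is
$$\sum_ap(a)\delta(a)+\big(r(a^*)-\delta(a^*)\big)-\sum_ap(a)r(a).$$
The first term equals $(K-\nu)/\gamma$. For the second,
$$r(a^*)\le\frac1{\gamma p(a^*)}+\frac\gamma4p(a^*)r(a^*)^2=\frac\nu\gamma+\delta(a^*)+\frac\gamma4p(a^*)r(a^*)^2.$$
The third term is at most $\frac1{2\gamma}+\frac\gamma2\sum_ap(a)r(a)^2$. So the total is at most $2K/\gamma+\gamma\sum_ap(a)r(a)^2$. At most $2N$ rounds are not regular, and the expected regret of the phase is at most
$$2N+2KT/\gamma+2\gamma\epsilon.\tag{5}$$

**Step 2: the learning stream.** We apply (F3) to the regular learning rounds up to $\tau$, with expert $j^*$. Whether round $t$ is such a round is decided before $Y_t$ is drawn. After taking expectations, we may therefore replace $Y_t$ by $\mu(I_t)$ in the difference of squared losses. By Theorem 3.1(a),
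$$\epsilon\le\mathbb E\|g_{j^*}^{\rm learn}-\mu\|^2+2\log M\le\Lambda.\tag{6}$$

**Step 3: the testing stream.** In the continued phase, the testing outcomes have no influence on any action. Generate the outcomes of the two streams from independent tables. Condition on the learning table, the coins and the randomness used to draw actions. The cells of the testing stream and all $r_t$ are then fixed, and the testing outcomes are independent draws from their cells. This is where we use that the covariates do not react to the agent.

For a prefix of the regular testing rounds, write $r$, $u_j$ and $g_j-\mu$ for the corresponding vectors, where $g_j=g_j^{\rm test}$. Then
$$u_j=r+(g_j-\mu),\qquad Q_j=\|u_j\|^2\le T,\qquad Z_j=\langle u_j,r\rangle+\langle u_j,Y-\mu\rangle.$$
Let $G$ be the event that, for every prefix,
$$|Z_j-\langle u_j,r\rangle|\le\sqrt{k(1+Q_j)}\quad\text{for all }j,\tag{7}$$
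$$\langle r,g_{j^*}-\mu\rangle\ge-\sqrt k\,\|r\|.\tag{8}$$

We apply (F2) to each candidate with $\delta=1/(20MT)$. This is valid whether or not the candidate is separating. Since $\frac14\log((1+T)/\delta^2)\le k_0$, inequality (7) fails with probability at most $1/(20T)$.

For (8), we apply Theorem 3.1(b) to each prefix of $r$, padded with zeros. The total failure probability is at most $Te^{-3L}\le1/(20T)$. Hence $\mathbb P[G^c]\le1/(10T)$.

**Step 4: an alarm implies a large error.** On $G$, an alarm raised by $j$ gives
$$\|u_j\|\|r\|\ge\langle u_j,r\rangle\ge\sqrt{k(1+\|u_j\|^2)},$$
so that $E^{\rm test}\ge k$. By (6) and Markov's inequality,
$$\mathbb P[\text{alarm}]\le\Lambda/k+1/10.\tag{9}$$

**Step 5: a large error implies an alarm.** Let $D=\|g_{j^*}-\mu\|$, taken over the whole continued testing stream. By Theorem 3.1(a), $\mathbb ED\le\sqrt\Lambda$.

Take the prefix of regular testing rounds strictly before $\tau$. No alarm has been raised by then. On $G$, inequalities (7) and (8) give
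$$\|r\|^2-\sqrt k\|r\|\le\langle u_{j^*},r\rangle\le3\sqrt{k(1+Q_{j^*})}\le3\sqrt k\,(1+\|r\|+D).$$
Since $4\sqrt k\|r\|\le\frac12\|r\|^2+8k$, it follows that $\|r\|^2\le16k+6\sqrt k(1+D)$. Round $\tau$ adds at most $1$ to $E^{\rm test}$, and $G^c$ adds at most $1/10$ to its expectation. Thus
$$\epsilon\le24k+6\sqrt{k\Lambda}.$$
We substitute this and $\gamma=\sqrt{KT/k}$ into (5). The expected regret of the phase is at most
$$2N+50\sqrt{KTk}+12\sqrt{KT\Lambda}.\tag{10}$$

**Step 6: summing over phases.** Let $k^*$ be the first phase parameter that is at least $8\Lambda$. Then $k^*\le\max\{k_0,32\Lambda\}$. Since $\Lambda/k_0\le1+\kappa$, the number of phases up to $k^*$ is $\lesssim\log(2+\kappa)$.

By (9), the phase with parameter $4^ik^*$ is reached with probability at most $4^{-i}$. Its bound (10) is at most $2^i$ times the bound for $k^*$. The total regret is therefore
$$\lesssim\big(N+\sqrt{KT\Lambda}\big)\log(2+\kappa)+\sqrt{KTk^*},$$
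which proves Theorem 4.3.

For the corollary, discard variables whose domain has one element. Take as candidates, with $h=1$, all subsets whose domain has at most $T$ elements. Each has at most $\log_2T$ members, so $\log M\lesssim L\log(n+1)$. Each separating one has $\kappa_S\le T$, so $\log(2+\kappa_S)\lesssim L$.

Now apply Theorem 4.1 to Algorithm 3 with $R=\sqrt{NTL}$. The extra term $KTL^2/R$ is at most $L^{3/2}\sqrt{KT}$, and is absorbed in the stated bound. ∎

### A.5 Proof of Theorem 5.1

In this proof and the next, the covariates cycle through $[C]$ and the rewards are Bernoulli. We may assume that $C$ divides $T$, by discarding at most half of the rounds. We use
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+b)\big)=-\tfrac12\log(1-4b^2)\le4b^2\qquad(|b|\le\tfrac14).\tag{11}$$

**Step 1: a set with $d$ values forces regret $\sqrt{dT}$.** Let $2\le d\le N$. Put $K'=\min\{K,d\}$ and $C'=\lfloor d/K'\rfloor$, so that $C'\le C$ and $C'K'\ge d/2$. Let $S$ encode the pair $(W\bmod C',\min\{A,K'\})$. If the mean reward depends only on $S$, then $S$ is separating with $\kappa_S\le d/4$.

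Each residue class of $W$ is a $K'$-armed bandit, played at least $\max\{K',T/(2C')\}$ times. Give the classes independent priors from (F5). For any one class, the observations from the others act as independent randomness. The average regret is therefore
$$\gtrsim C'\sqrt{K'T/C'}\gtrsim\sqrt{dT}.$$
Taking $d=\max\{2,\lfloor\kappa\rfloor\}$ gives $R_1\gtrsim\sqrt{\kappa T}$. Taking $d=N$ gives $R_2\gtrsim\sqrt{NT}$.

**Step 2: the term $N$.** Choose independent uniform actions $a^*(w)$. Let $Y=\mathbf 1\{A=a^*(W)\}$, and let $S$ encode $Y$. Then $\kappa_S=0$. For each $w$, the first $\lfloor K/2\rfloor$ plays all miss $a^*(w)$ with probability at least $1/2$. Hence $R_1\ge N/6$.

**Step 3: the product.** This step follows Lattimore (2015), Bilodeau et al. (2022) and Liu et al. (2024). If $R_1>(K-1)\sqrt T/32$, the claim follows from $R_2\gtrsim\sqrt T$. Otherwise put $\Delta=(K-1)/(128R_1)$, which is at most $1/8$ by Step 2.

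Let $S$ indicate whether $A=1$. In the environment $P_0$, action $1$ has mean $\frac12+\Delta$ and all others have mean $\frac12$. Then $S$ is separating with $\kappa_S\le\frac12$. Let $T_j$ count the plays of action $j$. Some $j\ne1$ has
$$\mathbb E_0T_j\le\frac{R_1}{(K-1)\Delta}\le\frac T8.$$

Let $P_j$ raise the mean of this action to $\frac12+2\Delta$. By (11), the divergence between the laws of the two histories is at most $16\Delta^2\,\mathbb E_0T_j\le1/8$. By the inequalities of Markov and Pinsker, $\mathbb P_j[T_j\le T/2]\ge\frac34-\frac14$. Hence $R_2\ge\Delta T/4\gtrsim KT/R_1$. ∎

### A.6 Proof of Theorem 5.2

Variables that we do not specify are constant.

*(a)* Let $X_j=\mathbf 1\{A=j\}$ for $j\le K$, and use the rewards from (F5). If $j$ is the best action, then $X_j$ is separating with cost at most $1/2$. The variables reveal nothing beyond $A$, so (F5) gives $B\gtrsim\sqrt{KT}$.

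*(b)* We only use that $B$ is an upper bound on the regret over $\mathcal P(1)$. By (a), we may increase it by a constant factor and assume $B\ge\sqrt{KT}$. Put
$$\alpha=\frac1{120},\qquad\Delta=\frac{\alpha(K-1)\sqrt d}{8B},\qquad q=\frac{\alpha\sqrt d}{\Delta^2}=\frac{8B}{(K-1)\Delta}.$$

If $q>T/4$, then $B\gtrsim Kd^{1/4}\sqrt T$. In that case $KT\sqrt d/B\lesssim\sqrt{dT}$, and the claim follows from Step 1 of Section A.5. So assume $q\le T/4$. From $B^2\ge KT$ and $T\ge C\ge Kd^{3/2}$ we get
$$\Delta\le\tfrac14,\qquad\Delta^2T/C\le\alpha/\sqrt d.\tag{12}$$

**The environments.** Identify $[C]$ with the field of $C$ elements. For $x$ in this field, let $\phi_x(w)$ be the first $\log_2d$ coordinates of $xw$ in a fixed basis over $\mathbb F_2$. For $w\ne w'$ and uniform $x$, we have $\mathbb P[\phi_x(w)=\phi_x(w')]=1/d$.

The observed variables are the same functions of $I$ in all our environments. One is $\mathbf 1\{A=1\}$. For each $j\ne1$ and each $x$ there is also a variable $X_{j,x}$. It equals $\phi_x(W)$ if $A=j$, takes one special value if $A=1$, and takes another special value otherwise. This gives $1+(K-1)C\le N$ variables.

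In $P_0$, action $1$ has mean $\frac12+\frac\Delta2$ and all others have mean $\frac12$. Thus $P_0\in\mathcal P(1)$. For $\sigma\in\{-1,1\}^d$, the environment $P_{j,x,\sigma}$ changes the mean of each cell $(w,j)$ to $\frac12+\Delta\sigma_{\phi_x(w)}$. There $X_{j,x}$ is separating with cost at most $(d+2)/4$, so $P_{j,x,\sigma}\in\mathcal P(d)$.

Let $T_j$ count the plays of action $j$. Some $j\ne1$ has $\mathbb E_0T_j\le2B/((K-1)\Delta)=q/4$. We fix this $j$, so that $\mathbb P_0[T_j\le q]\ge3/4$.

Stop the interaction when the algorithm selects $j$ for the $(\lfloor q\rfloor+1)$-th time, before it sees the reward. The stopped history determines whether $T_j\le q$. Let $\mathbb Q_0$ be its law under $P_0$. Let $\mathbb Q_x$ be its law under $P_{j,x,\sigma}$ with uniformly random $\sigma$.

**The divergence.** Fix $x$. Let $M_s$ be the number of completed plays of $j$ with $\phi_x(W)=s$. Let $D_{s,i}$ be the sum of $2Y-1$ over the first $i$ of them.

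Under $\mathbb Q_x$, after $i$ such plays, the posterior mean of $\sigma_s$ is $\tanh(D_{s,i}\operatorname{artanh}2\Delta)$. The next such reward therefore has conditional mean $\frac12+b$ with $|b|\le\min\{\Delta,3\Delta^2|D_{s,i}|\}$. All other conditional laws agree with those under $\mathbb Q_0$. By the chain rule and (11),
$$\mathrm{KL}(\mathbb Q_0\|\mathbb Q_x)\le36\Delta^4\sum_s\mathbb E_0\sum_{i<M_s}D_{s,i}^2.$$

Under $P_0$, each $D_{s,i}$ is a simple random walk in $i$. Drop the index $s$. The processes
$$D_i^4-6\sum_{i'<i}D_{i'}^2-i\qquad\text{and}\qquad D_i^4-6iD_i^2+3i^2+2i$$
are martingales, and they remain so when updated only in the rounds in which this walk moves. Optional stopping and Cauchy–Schwarz give
$$6\,\mathbb E_0\sum_{i<M}D_i^2\le\mathbb E_0D_M^4\le6\,\mathbb E_0[MD_M^2]\le6\sqrt{\mathbb E_0M^2\;\mathbb E_0D_M^4}.$$
Hence $\mathbb E_0D_M^4\le36\,\mathbb E_0M^2$, and
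$$\mathrm{KL}(\mathbb Q_0\|\mathbb Q_x)\le216\Delta^4\,\mathbb E_0\sum_sM_s^2.$$

We now average over $x$, using that $\mathbb Q_0$ does not depend on $x$. The sum $\sum_sM_s^2$ counts the ordered pairs of plays of $j$ whose covariates have the same image under $\phi_x$. At most $qT/C$ pairs have equal covariates. Every other pair collides with probability $1/d$. By (12), some $x$ therefore satisfies
$$\mathrm{KL}(\mathbb Q_0\|\mathbb Q_x)\le216\Delta^4\Big(\frac{q^2}d+\frac{qT}C\Big)\le432\alpha^2.$$
By Pinsker's inequality, the total variation distance is at most $\sqrt{216}\,\alpha<1/8$.

**The regret.** For this $x$ and uniform $\sigma$, the event $T_j\le q$ has probability at least $5/8$. By the symmetry $\sigma\mapsto-\sigma$, with probability at least $1/2$ there are at least $T/2$ rounds with $\sigma_{\phi_x(w_t)}=1$. Both events hold with probability at least $1/8$.

When both hold, the algorithm fails to play $j$ in at least $T/2-q\ge T/4$ of those rounds, and loses at least $\Delta/2$ in each. Some $\sigma$ thus gives regret at least $\Delta T/64\gtrsim KT\sqrt d/B$. ∎
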